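# Reversing Concept Drift – An Exact Characterization and the Optimal Cost Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data of a monitored system drifts, its operator wants to know which features to control in order to restore the earlier behaviour. Komnick et al. showed that, in a faithful causal model, such a drift-reversing set must contain the children of the time node, and that these children together with their ancestors suffice. We close this gap by determining all drift-reversing sets. In particular, every one of those ancestors is necessary. More generally, we show that the drift left over by an intervention is a submodular function of the controlled set. Hence a unique smallest drift-reversing set exists even without faithfulness. Moreover, one efficiently computable chain of explanations stays within a factor $\alpha$ of every budget and a factor $\beta$ of the best residual drift whenever $1/\alpha+1/\beta\le1$. Any better trade-off requires exponentially many evaluations of the residual. We also characterize drift reversal in the presence of hidden features.

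**Keywords:** Concept Drift · Computational Causality · Causal Explanations · Directed Information · Submodularity

## 1 Introduction

Production lines, supply networks and other monitored systems change while they operate, and so does the distribution of their data. A detector can report such a change, but the operator still has to decide what to do about it. Since controlling a feature costs effort, a useful explanation should name as few features as possible.

Komnick, Lammers, Hammer, Vaquet and Hinder [1] formalized this by calling a set of features *drift-reversing* if controlling it reproduces the distribution of any other time point. Let $C$ be the set of children of the time node, and let $A$ consist of $C$ and its ancestors other than time. Their main theorem [1, Theorem 2] shows that, under faithfulness, $C$ is necessary and $A$ is sufficient. The two bounds can be far apart, as $C$ may be a single feature while $A$ contains all of them. The theorem also leaves open what to do if $A$ is too expensive or if some features are hidden. We answer these questions by measuring how much drift each intervention leaves behind.

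Sections 2 to 4 cover concept drift, earlier work and the causal setup. Section 5 contains our results: an identity for the residual drift (Theorem 1), the exact characterization (Theorem 2), the optimal trade-off under a budget (Theorems 3 and 4), and the extension to hidden features (Theorem 5). Section 6 works through an example and Section 7 concludes. All proofs are in Appendix A.

## Notation

The features are $\mathcal F=\{1,\dots,d\}$. They, and time, take values in arbitrary standard Borel spaces. For $F\subseteq\mathcal F$, the vector $X_F$ collects the coordinates in $F$. We put $F_{<f}=\{g\in F:g<f\}$ and $X_{<f}=X_{\mathcal F_{<f}}$. Logarithms are natural.

We use two standard facts about relative entropy and conditional mutual information. Both hold with values in $[0,\infty]$ [4].

* **(I1)** For probability measures $\mu,\nu$ and kernels $K,L$,
$$\mathrm{KL}(\mu\otimes K\,\|\,\nu\otimes L)=\mathrm{KL}(\mu\|\nu)+\int\mathrm{KL}(K_x\|L_x)\,d\mu(x).$$
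* **(I2)** The quantity $I(Y;Z\mid W)=\mathbb E\,\mathrm{KL}(\mathbb P_{Y|Z,W}\|\mathbb P_{Y|W})$ is symmetric in $Y,Z$ and vanishes exactly under conditional independence. It satisfies $I(Y;Z,Z'\mid W)=I(Y;Z\mid W)+I(Y;Z'\mid Z,W)$.

## 2 Concept Drift

We treat time as a random variable, following [2].

**Definition 1.** A *distribution process* consists of a probability measure $P_T$ on a time domain and a Markov kernel $\mathcal D_t$ from time to data. The joint law of $T\sim P_T$ and $X\sim\mathcal D_T$ is the *holistic distribution*. The process has *drift* if $X$ and $T$ are dependent.

Reversal involves two time points: the one to be restored and the one at which we act. We use $T$ for the former. For the latter we use $S\sim P_T$, independent of $(T,X)$.

## 3 Related Work

Model-based drift explanations [3] describe drift through a model of the dependence between data and time. Their causal version is due to [1], whose bounds are, to our knowledge, the best available for drift-reversing sets. That paper already observes in an example that a parent of a drifting feature can be needed. It also treats interventions that react to uncontrolled features, a different class from the one studied here. Barboza et al. [5] classify drift by its causal origin, and Budhathoki et al. [6] attribute a change to individual mechanisms using the additivity of relative entropy. Shift interventions that steer a system to a target state are studied in [7, 8].

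The sufficiency of our graphical conditions is an instance of Pearl's do-calculus [9]. Its completeness [10] concerns statements about all models on a graph, and part 1 of Theorem 5 is in that spirit. Theorem 2 concerns each individual model.

The closest information-theoretic work is Raginsky's [11], who identified the divergence between conditioning and intervening as a directed information. Lemma 1 adds a time term to that observation. Submodularity of entropy is classical [12] and has been used to minimize information cuts in relay networks [13]. Theorem 1 is an identity of this kind, proved without entropies or densities.

Once submodularity is known, our algorithm uses established tools: parametric minimization [14, 15] and the $(\alpha,\alpha/(\alpha-1))$ argument for unbalanced cuts [16, 17]. Our lower bounds use the hidden-set technique of Svitkina and Fleischer [18] and a biclique gap of Manurangsi [19]. We adjust that gap with a graph product. A related scoring of tuples appears in [20].

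## 4 Computational Causality

A *causal model* consists of a directed acyclic graph $G$ on $\mathcal F\cup\{\tau\}$ and a kernel $P_f$ for each feature given its parents. The time node $\tau$ carries $X_\tau=T$ and has no parents, as in [1, Theorem 2(1)]. We number the features in a topological order and write the kernels as $P_f(\cdot\mid x_{<f},t)$. Running them with time fixed to $t$ produces $\mathcal D_t$.

An intervention on $F$ prescribes $X_F$ and retains the other kernels. Let $\mathcal D^F_{t,s}$ be the law obtained by drawing $X_F$ from its marginal under $\mathcal D_t$, and then drawing the remaining features from their kernels with time fixed to $s$.

**Definition 2** ([1]). A set $F\subseteq\mathcal F$ is *drift-reversing* if $\mathcal D^F_{t,s}=\mathcal D_t$ for $P_T^2$-almost all $(t,s)$.

In [1, Definition 5], this equation is evaluated on rectangles and integrated over $s\in W$ for all measurable $W$. The two forms agree because the $\sigma$-algebras are countably generated.

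A model is *faithful* if every conditional independence in the holistic distribution is a d-separation in $G$. Define the *strength* of an edge $g\to f$, where $g$ may be $\tau$, by
$$\kappa(g\to f)=\min_{Z\subseteq(\mathcal F\cup\{\tau\})\setminus\{f,g\}} I(X_f;X_g\mid X_Z).$$
In a faithful model all strengths are positive. This weaker property is known as *adjacency faithfulness* [21].

## 5 Exact and Budgeted Explanations of Concept Drift

We first quantify the drift that an intervention leaves behind. We then determine when it vanishes and how small it can be made under a budget. Finally, we admit hidden features.

### 5.1 The Residual Drift

**Definition 3.** The *residual drift* of $F\subseteq\mathcal F$ is
$$\rho(F)=\mathbb E\,\mathrm{KL}\big(\mathcal D_T\,\|\,\mathcal D^F_{T,S}\big)\in[0,\infty].$$

Thus $F$ is drift-reversing exactly if $\rho(F)=0$, and $\rho(\emptyset)$ measures the untreated drift. By Pinsker's inequality, the mean total variation distance to the target is at most $\sqrt{\rho(F)/2}$. Imposing another distribution on $X_F$ cannot help, since by (I1) this only adds a nonnegative term.

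The drift of a single mechanism is
$$\delta_f=\mathbb E\,\mathrm{KL}\big(P_f(\cdot\mid X_{<f},T)\,\|\,P_f(\cdot\mid X_{<f},S)\big).$$
It vanishes for $f\notin C$.

**Lemma 1.** *In every causal model,*
$$\rho(F)=\sum_{f\notin F}\delta_f+\sum_{f\in F}I\big(X_f;X_{<f}\mid X_{F_{<f}},T\big).$$

The first sum is the drift that we leave untreated. The second is the dependence that the intervention destroys. Because of the second sum, controlling more features can increase $\rho$. Nevertheless, different interventions are related by an exact identity.

**Theorem 1.** *In every causal model and for all $F,F'\subseteq\mathcal F$,*
$$\rho(F)+\rho(F')=\rho(F\cup F')+\rho(F\cap F')+I\big(X_F;X_{F'}\mid X_{F\cap F'},T\big).\tag{1}$$
*In particular, $\rho$ is submodular. If $\rho(\emptyset)$ and all $\rho(\{f\})$ are finite, then $\rho$ is finite and*
$$\rho(\emptyset)-\rho(F)=\sum_{f\in F}\big(\rho(\emptyset)-\rho(\{f\})\big)+\sum_{f\in F}I\big(X_f;X_{F_{<f}}\mid T\big).\tag{2}$$

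The last sum is the total correlation of $X_F$ given time, which does not depend on the numbering. The holistic distribution and the $d$ single-feature residuals therefore determine all $2^d$ residuals, without reference to the graph.

### 5.2 An Exact Characterization

We say that $F$ *violates* an edge $\tau\to f$ if $f\notin F$. It violates an edge $g\to f$ between features if $f\in F$ and $g\notin F$. The set $A$ is the smallest set that violates no edge.

**Theorem 2.** *In every causal model the following hold.*

1. *Unions and intersections of drift-reversing sets are drift-reversing. There is a unique smallest drift-reversing set $F^*$, and $F^*\subseteq A$.*
2. *For every $F$, we have $\rho(F\cap F^*)\le\rho(F)$.*
3. *Start with $\mathcal F$ and, for $f=d,\dots,1$, discard $f$ whenever the remaining set is drift-reversing. The result is $F^*$.*
4. *For every $F$, we have $\rho(F)\ge\sum_{e\text{ violated by }F}\kappa(e)$.*
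5. *If the model is adjacency faithful, then $F$ is drift-reversing if and only if it contains $C$ and contains every parent, other than $\tau$, of each of its members. In particular, $F^*=A$.*

Part 5 raises the lower bound of [1] from $C$ to $A$, under a weaker assumption, and identifies all other solutions as well. Part 4 makes this quantitative: if all strengths are at least $\kappa_0>0$, then every set with residual below $\kappa_0$ contains $A$. Part 2 shows that features outside $F^*$ never help, even with partial reversal.

Part 5 does need an assumption. Consider $1\to2\to3\leftarrow\tau$, where $X_1$ and $T$ are fair bits, $X_2=X_1$, and $X_3$ is $X_2+T$ plus Gaussian noise. Then Lemma 1 gives $F^*=\{1,3\}$, which omits a parent.

### 5.3 Explanations under a Budget

By Theorem 2, exact reversal can be expensive. Give each feature a cost $c_f>0$ and put $c(F)=\sum_{f\in F}c_f$.

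**Definition 4.** An *$(\alpha,\beta)$-solution* for a budget $K>0$ is a set $F$ with
$$c(F)\le\alpha K\qquad\text{and}\qquad\rho(F)\le\beta\min_{c(B)\le K}\rho(B).$$

A single ranking of the features serves all budgets.

**Theorem 3.** *Suppose that $\rho$ is finite. With polynomially many evaluations of $\rho$ and arithmetic operations, Algorithm 1, applied to $\varphi=\rho$, computes a chain of nested sets from $\emptyset$ to $F^*$ with the following property. For all $K>0$ and all $\alpha,\beta>1$ with $1/\alpha+1/\beta\le1$, the largest member of cost at most $\alpha K$ is an $(\alpha,\beta)$-solution.*

*If only an estimate with $|\hat\rho-\rho|\le\eta$ is available, use*
$$\varphi(F)=\hat\rho(F)+\eta+2\eta|F|(d-|F|).$$
*The resulting chain has the same guarantee, with an additive error of $\beta(2+d^2/2)\eta$ in the residual.*

**Algorithm 1: Ranked explanation of drift**

```
Min(λ):  return the smallest minimizer of φ(F) + λ·c(F)

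Refine(F, F'):
    if F = F' then return {}
    H ← Min( (φ(F) − φ(F')) / (c(F') − c(F)) )
    if H = F then return {}
    return Refine(F, H) ∪ {H} ∪ Refine(H, F')

RankDrift:  return {∅, Min(0)} ∪ Refine(∅, Min(0))
```

For example, spending at most twice the budget leaves at most twice the optimal residual. No point of this trade-off can be improved.

**Theorem 4.** *Fix $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$, and let all costs be one.*

1. *Consider a randomized algorithm that receives $G$ and $K$ and accesses the model by evaluating $\rho$. Suppose that it returns an $(\alpha,\beta)$-solution with probability at least $1/2$ whenever $\rho$ is finite. Then, for infinitely many $d$, it needs $2^{\Omega(d)}$ evaluations in the worst case.*
2. *Under the Small Set Expansion Hypothesis [22], finding an $(\alpha,\beta)$-solution is NP-hard even for explicitly given linear Gaussian models with two time points.*

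### 5.4 Hidden Features

Now let $G$ contain additional *hidden* nodes, which can be neither observed nor controlled. Time still has no parents. The laws $\mathcal D_t$ and $\mathcal D^F_{t,s}$ are marginalized to $\mathcal F$, and faithfulness refers to independences among $\mathcal F\cup\{\tau\}$.

We use the usual latent projection [9]. There is a *projected edge* $g\to f$ between non-hidden nodes if some directed path from $g$ to $f$ has only hidden interior nodes. Two features are *confounded* if some hidden node reaches both by such paths.

The *split graph* $G^F$ has two copies $h',h''$ of every hidden node $h$. The nodes $h'$ and the features in $F$ use the primed copies of their hidden parents. The nodes $h''$ and the other features use the double-primed copies. Parents that are not hidden stay unchanged.

**Theorem 5.** *Let $G$ be a graph with hidden nodes and let $F\subseteq\mathcal F$.*

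1. *The set $F$ is drift-reversing in every model on $G$ if and only if it violates no projected edge and no feature in $F$ is confounded with a feature outside $F$. Otherwise, for any finite state spaces with at least two states each, it is drift-reversing only for a Lebesgue-null set of parameters.*
2. *The set $F$ is drift-reversing in at least one faithful model on $G$ if and only if it violates no projected edge and every d-separation among $\mathcal F\cup\{\tau\}$ in $G^F$ also holds in $G$.*

So $A$, formed with projected edges, remains necessary under faithfulness. For almost all discrete models, the smallest drift-reversing set is obtained from $A$ by repeatedly adding confounded features and projected parents other than $\tau$.

The set $A$ itself need no longer suffice. In $\tau\to1\leftarrow h\to2$, the set $A=\{1\}$ reverses the drift in no faithful model. The two parts of the theorem also differ. In $\tau\to3\leftarrow1\to2$ with $1\leftarrow h\to2$, the set $\{1,3\}$ satisfies the second condition but not the first.

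## 6 Analytical Evaluation

Consider linear Gaussian models
$$X_f=\sum_{g<f}b_{fg}X_g+\mu_fT+\xi_f,$$
with $T$ uniform on $\{-1,1\}$ and independent standard normal noises $\xi_f$. Here $\delta_f=\mu_f^2\,\mathbb E(T-S)^2/2=\mu_f^2$. The information term of $f$ in Lemma 1 is $\frac12\log\operatorname{Var}(X_f\mid X_{F_{<f}},T)$. With $\Sigma$ the covariance of $X$ given $T$, we obtain
$$\rho(F)=\sum_{f\notin F}\mu_f^2+\tfrac12\log\det\Sigma_{F,F}.$$

As a variant of the sprinkler example in [1], take cloud cover $X_1=\xi_1$, rain $X_2=X_1+\xi_2$ and sprinkler output $X_3=-X_2+\mu T+\xi_3$.

| $F$ | $\emptyset,\{1\},\{1,2\}$ | $\{2\}$ | $\{3\}$ | $\{1,3\},\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|
| $\rho(F)$ | $\mu^2$ | $\mu^2+\frac12\log2$ | $\frac12\log3$ | $\frac12\log2$ | $0$ |

Exact reversal requires the distant ancestor $1$. For $\mu=1$ and unit costs, Algorithm 1 returns $\emptyset\subset\{3\}\subset\{1,2,3\}$, so the sprinkler alone is a useful partial explanation. For $\mu=1/2$, controlling only the sprinkler raises the residual from $0.25$ to about $0.55$, and the algorithm omits this set. Controlling exactly the features whose mechanisms drift can thus be worse than doing nothing.

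## 7 Conclusion

We determined all drift-reversing sets of a faithful model and showed that a unique smallest one exists without faithfulness. For partial reversal, polynomially many evaluations of the residual suffice exactly when $1/\alpha+1/\beta\le1$. With hidden features, we characterized the sets that reverse drift in every model and those that do so in some faithful model.

Theorems 1 to 4 assume that there are no hidden features, and the hardness result for explicitly given models is conditional. Theorem 3 tolerates estimation error, but we have not bounded the number of samples needed to estimate $\rho$. Such bounds, and budgeted explanations with hidden features, are natural next steps.

## A Proofs

### Proof of Lemma 1

Let $\mathbb P$ be the law of $(S,T,X)$. Let $\mathbb Q^F$ be the law with the same marginal on $(S,T)$ and with $X\sim\mathcal D^F_{T,S}$. By (I1), $\rho(F)=\mathrm{KL}(\mathbb P\|\mathbb Q^F)$.

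Under $\mathbb P$, the law of $X_f$ given $(S,T,X_{<f})$ is $P_f(\cdot\mid X_{<f},T)$. Under $\mathbb Q^F$, we can draw $X_F$ one coordinate at a time from the kernels $\mathbb P_{X_f\mid X_{F_{<f}},T}$. These do not read features outside $F$. The kernel $P_f(\cdot\mid X_{<f},S)$ of a feature $f\notin F$ does not read later features. By Fubini's theorem, all draws can therefore be made in the order $1,\dots,d$.

Now apply (I1) once per feature. A feature outside $F$ contributes $\delta_f$, and a feature in $F$ contributes $I(X_f;X_{<f}\mid X_{F_{<f}},T)$. $\square$

### Proof of Theorem 1

We expand (1) by Lemma 1. Since terms may be infinite, we never subtract. Each $\delta_f$ occurs equally often on both sides, so only the information terms remain. We write index sets in place of variables and suppress the conditioning on $T$.

Fix a feature $k$ and put $p=\mathcal F_{<k}$. For a set $B$, let $j_k(B)=I(k;p\mid B_{<k})$ if $k\in B$, and $j_k(B)=0$ otherwise. Let
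$$i_k=I\big(F_{\le k};F'_{\le k}\mid(F\cap F')_{\le k}\big),\qquad i_0=0.$$
By induction on $k$, it suffices to show
$$i_{k-1}+j_k(F)+j_k(F')=i_k+j_k(F\cup F')+j_k(F\cap F').\tag{3}$$

Put $a=F_{<k}$, $b=F'_{<k}$, $n=a\cap b$ and $u=a\cup b$. If $k$ lies in neither set, (3) is trivial. Otherwise we may assume $k\in F$. Two applications of (I2) give
$$i_{k-1}+j_k(F)=I(a;b\mid n)+I(k;b\mid a)+I(k;p\mid u)=I(a,k;b\mid n)+j_k(F\cup F').$$

If $k\notin F'$, then $I(a,k;b\mid n)=i_k$ and $j_k(F')=j_k(F\cap F')=0$, so (3) holds. If $k\in F'$, then $i_k=I(a;b\mid n,k)$ and
$$I(a,k;b\mid n)+j_k(F')=i_k+I(k;b\mid n)+I(k;p\mid b)=i_k+I(k;p\mid n).$$
The last term is $j_k(F\cap F')$, so (3) holds again. This proves (1).

For $f\in F$, applying (1) to $F_{<f}$ and $\{f\}$ yields
$$\rho(F_{<f})+\rho(\{f\})=\rho(F_{\le f})+\rho(\emptyset)+I(X_f;X_{F_{<f}}\mid T).$$
Under the finiteness assumption, all terms are finite by induction. Summing over $f\in F$ gives (2). $\square$

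### Proof of Theorem 2

First suppose that $F$ violates no edge. Then $\delta_f=0$ for all $f\notin F$. For $f\in F$, the kernel $P_f$ reads only $(X_{F_{<f}},T)$, so its information term vanishes. By Lemma 1, $F$ is drift-reversing. In particular, $A$ is drift-reversing.

*1.* If the left side of (1) is zero, so is each term on the right. The intersection $F^*$ of all drift-reversing sets is therefore drift-reversing, and it lies in $A$.

*2.* Apply (1) with $F'=F^*$.

*3.* We claim that each set $B_k=F^*\cup\{1,\dots,k\}$ is drift-reversing. Its $\delta$-terms vanish because $B_k\supseteq F^*$. Its information terms vanish trivially for $f\le k$. For $f\in F^*$ with $f>k$, (I2) gives
$$I(X_f;X_{<f}\mid X_{(B_k)_{<f}},T)\le I(X_f;X_{<f}\mid X_{F^*_{<f}},T)=0.$$
This proves the claim.

Suppose that the current set is $B_k$ when $k$ is examined. If $k\notin F^*$, discarding it leaves $B_{k-1}$, so it is discarded. If $k\in F^*$, it is kept by part 1, and $B_k=B_{k-1}$. The procedure starts at $B_d=\mathcal F$ and thus ends at $B_0=F^*$.

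*4.* Put $W=(S,X_{<f})$ and $L_W=P_f(\cdot\mid X_{<f},S)$. Then $\delta_f=\mathrm{KL}(\mathbb P_{W,T,X_f}\|\mathbb P_{W,T}\otimes L)$. Expanding by (I1) in the order $W,X_f,T$ gives
$$\delta_f=\mathbb E\,\mathrm{KL}(\mathbb P_{X_f|W}\|L_W)+I(X_f;T\mid W)\ge I(X_f;T\mid X_{<f}),$$
since $S$ is independent of $(T,X)$. Hence $\delta_f\ge\kappa(\tau\to f)$ for $f\in C$.

For $f\in F$, expand $I(X_f;X_{<f}\mid X_{F_{<f}},T)$ by (I2), adding the features $g\in\mathcal F_{<f}\setminus F$ one at a time. The term for $g$ has the form $I(X_f;X_g\mid X_Z)$ with $f,g\notin Z$. It is nonnegative, and it is at least $\kappa(g\to f)$ if $g$ is a parent of $f$. Inserting these bounds into Lemma 1 proves the statement.

*5.* If all strengths are positive, part 4 shows that a drift-reversing set violates no edge. The converse was shown at the start. $\square$

### Proof of Theorem 3

Let $\varphi$ be finite, nonnegative and submodular, and put $\varphi_\lambda=\varphi+\lambda c$ for $\lambda\ge0$. The minimizers of $\varphi_\lambda$ are closed under intersection, so there is a smallest one, $F_\lambda$. A submodular function can be minimized with polynomially many evaluations and arithmetic operations [23]. Since $f\in F_\lambda$ exactly if forbidding $f$ increases the minimum, $d+1$ minimizations determine $F_\lambda$.

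*Nesting.* Let $F$ minimize $\varphi_\lambda$ and let $F'$ minimize $\varphi_\mu$, where $\lambda>\mu$. By submodularity,
$$\varphi_\lambda(F\cap F')+\varphi_\mu(F\cup F')\le\varphi_\lambda(F)+\varphi_\mu(F')-(\lambda-\mu)\,c(F\setminus F').$$
This forces $F\subseteq F'$. Hence the sets $F_\lambda$ form a chain from $\emptyset$, reached for large $\lambda$, to $F_0$. Larger members have smaller $\varphi$, since otherwise they would not be smallest minimizers.

*Computation.* Let $F=F_{\lambda_1}\subsetneq F'=F_{\lambda_2}$, and let $\lambda$ be the value used by Refine, so that $\varphi_\lambda(F)=\varphi_\lambda(F')$. From $\varphi_{\lambda_2}(F')<\varphi_{\lambda_2}(F)$ and $\varphi_{\lambda_1}(F)\le\varphi_{\lambda_1}(F')$ we get $\lambda_2<\lambda\le\lambda_1$. Thus $F\subseteq F_\lambda\subseteq F'$. Moreover $F_\lambda\ne F'$, because the smaller set $F$ ties with $F'$.

If $F_\lambda=F$, then both $F$ and $F'$ minimize $\varphi_\lambda$, and nesting shows that no member lies strictly between them. Otherwise $F_\lambda$ is a new member. The chain has at most $d+1$ members, so the algorithm finds all of them with $O(d)$ calls of Min.

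*Guarantee.* Let $c(B)\le K$. If $\varphi(B)=0$, then $F_0\subseteq B$ and $\varphi(F_0)=0$. Otherwise choose $\lambda=\varphi(B)/((\alpha-1)K)$. Then
$$\varphi(F_\lambda)+\lambda c(F_\lambda)\le\varphi(B)+\lambda K=\alpha\lambda K=\frac{\alpha}{\alpha-1}\varphi(B).$$
Both terms on the left are nonnegative, so $c(F_\lambda)\le\alpha K$ and $\varphi(F_\lambda)\le\beta\varphi(B)$. In either case, the largest member of cost at most $\alpha K$ does at least as well. For $\varphi=\rho$, which is submodular by Theorem 1, we have $F_0=F^*$.

*Estimates.* Submodularity is equivalent to
$$\varphi(F\cup\{f\})+\varphi(F\cup\{g\})-\varphi(F\cup\{f,g\})-\varphi(F)\ge0$$
for all distinct $f,g\notin F$. Replacing $\rho$ by $\hat\rho$ lowers this expression by at most $4\eta$, while the term $2\eta|F|(d-|F|)$ raises it by exactly $4\eta$. So the stated $\varphi$ is submodular. It also satisfies $\rho\le\varphi\le\rho+(2+d^2/2)\eta$, and the guarantee for $\varphi$ gives the claim. $\square$

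### Proof of Theorem 4

Choose $k$ and a multiple $\theta$ of $2^{-k}$ with $1-1/\beta<\theta<1/\alpha$. Then choose $\varepsilon=1/m$, with $m$ an integer, so small that
$$\alpha(\theta+2\varepsilon)<1-\varepsilon,\qquad\beta(1-\theta+2\varepsilon)<1-\varepsilon.\tag{4}$$

Both constructions have a set $L$ of $mN$ features without parents, followed by a set $U$ of $N$ children of time. Time is uniform on $\{-1,1\}$, and the budget is $K=(\theta+2\varepsilon)mN$. Call a set $B$ *balanced* if
$$|B\cap L|\le(\theta+\varepsilon)mN\qquad\text{and}\qquad|U\setminus B|\le(1-\theta+\varepsilon)N.$$
Since $N=\varepsilon mN$, a balanced set has $|B|\le K$. Also, by (4),
$$|F|\le\alpha K\quad\Longrightarrow\quad|L\setminus F|>\varepsilon mN=N.\tag{5}$$

**Part 1.** Let $N$ be a multiple of $m$, and put $r=\varepsilon N$ and $d=(m+1)N$. Fix a prime $q>2N2^d$. For a matrix $M\in\mathbb F_q^{U\times L}$, let $X_L$ be uniform on $\mathbb F_q^L$ and put
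$$X_u=\big((MX_L)_u,\ \sqrt{\log q}\;T+\xi_u\big)\qquad(u\in U),$$
with independent standard normal $\xi_u$. The graph has all edges from $L\cup\{\tau\}$ to $U$, whatever $M$ is.

Here $\delta_u=\log q$. Given $T$, the Gaussian components are independent of each other and of everything else. The information terms of Lemma 1 therefore sum to the entropy of $(MX_L)_{F\cap U}$ given $X_{F\cap L}$. In units of $\log q$, this means
$$\rho(F)=\operatorname{rank}M[F\cap U,L\setminus F]+|U\setminus F|.$$
We compare $\rho$ with $\rho_0(F)=v(F)+|U\setminus F|$, where $v(F)=\min(|F\cap U|,|L\setminus F|)$.

*Hiding a set.* For $B\subseteq\mathcal F$, put
$$z_B(F)=|(F\cap U)\setminus B|+|(L\setminus F)\cap B|.$$
We construct a matrix $M=M_B$ such that

* (a) $\operatorname{rank}M[B\cap U,L\setminus B]\le r$;
* (b) $\rho(F)=\rho_0(F)$ whenever $z_B(F)\ge v(F)-r$.

Take $M=M_0+M_1M_2$, where $M_0$ vanishes on $(B\cap U)\times(L\setminus B)$, $M_1$ has $r$ columns and $M_2$ has $r$ rows. All other entries are indeterminates. Every choice of values satisfies (a).

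Let $F$ satisfy the condition in (b). Consider the bipartite graph of free positions of $M_0$ within $(F\cap U)\times(L\setminus F)$. Each of the $z_B(F)$ vertices counted above is adjacent to the entire opposite side. A vertex cover therefore contains either an entire side or all of these vertices. By Kőnig's theorem, there is a matching of size at least $v(F)-r$.

Extend this matching to size $v(F)$ by at most $r$ arbitrary pairs of unused rows and columns of the submatrix. Let $M_0$ be the 0/1 matrix of the matching and $M_1M_2$ that of the added pairs. The corresponding minor of order $v(F)$ is then $\pm1$. So this minor is a nonzero polynomial in the indeterminates, of degree at most $2N$.

The product of these minors over all such $F$ is nonzero and has degree less than $q$. It therefore does not vanish at some point over $\mathbb F_q$. This point defines $M_B$, and (b) holds.

*Counting evaluations.* Put each feature into $B$ independently with probability $\theta$. For fixed $F$, the variable $z_B(F)$ is a sum of at most $d$ independent indicators, with mean
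$$(1-\theta)|F\cap U|+\theta|L\setminus F|\ge v(F).$$
By (b) and Hoeffding's inequality, $\rho(F)\ne\rho_0(F)$ has probability at most $e^{-2r^2/d}=e^{-\Omega(d)}$. Likewise, $B$ is balanced except with probability $e^{-\Omega(d)}$.

Consider an algorithm making at most $Q$ evaluations. Fix its random bits and answer its queries by $\rho_0$. Its queries and its output $F$ are then independent of $B$. Except with probability $(Q+2)e^{-\Omega(d)}$, the set $B$ is balanced and $\rho$ agrees with $\rho_0$ on all these sets. On this event, the run on the true model also returns $F$.

If $|F|\le\alpha K$, then (5) gives $v(F)=|F\cap U|$, so $\rho(F)=\rho_0(F)=N$. But (a) and (4) give
$$\beta\rho(B)\le\beta(1-\theta+2\varepsilon)N<N.$$
Thus $F$ is not an $(\alpha,\beta)$-solution. Averaging over the random bits, success probability $1/2$ requires $Q=2^{\Omega(d)}$.

**Part 2.** We use the following result [19, Lemma 9]. Under the Small Set Expansion Hypothesis, for every $\zeta>0$, it is NP-hard to distinguish two cases for a bipartite graph with sides $U_0,L_0$ of size $n$:

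* *Yes:* it has a complete bipartite subgraph with at least $(1/2-\zeta)n$ vertices on each side.
* *No:* it has none with at least $\zeta n$ vertices on each side.

Take $\zeta=\varepsilon/k$ and assume $n\ge1/\zeta$. Put $N=n^k$, $U=U_0^k$ and $L=L_0^k\times\{1,\dots,m\}$. Make $(l,i)\in L$ a parent of $u\in U$ if $u_j$ and $l_j$ are non-adjacent for every $j\le k$. The features in $L$ are independent standard normals, and
$$X_u=\sum_{g\in L,\ g\to u}X_g+\frac{T}{2N}+\xi_u.$$
This model has polynomial size, and $\delta_u=\gamma:=1/(4N^2)$.

Call $F$ *closed* if it contains all parents in $L$ of its members. A closed set has $\rho(F)=\gamma|U\setminus F|$. If $F$ is not closed, let $u$ be its first member with a missing parent. The missing parents of $u$ are independent of $(X_{F_{<u}},T)$, so the conditional variance of $X_u$ is at least $2$. Hence $\rho(F)\ge\frac12\log2>\gamma N$.

Call $F$ a *witness* if it is closed, $|F\cap U|>\varepsilon N$ and $|L\setminus F|>\varepsilon mN$. This can be checked in polynomial time. It suffices to show that every $(\alpha,\beta)$-solution is a witness in the Yes case, and that there is no witness in the No case.

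*Yes case.* Choose a complete bipartite subgraph with sides $U_1,L_1$ of size $\lceil(1/2-\zeta)n\rceil$, and put
$$a(l)=\sum_{j=1}^k2^{j-1}\mathbf 1[l_j\in L_1],\qquad b(u)=\sum_{j=1}^k2^{j-1}\mathbf 1[u_j\notin U_1].$$
If $u_j$ and $l_j$ are non-adjacent, then $l_j\in L_1$ implies $u_j\notin U_1$. So $a(l)\le b(u)$ whenever $(l,i)\to u$, and the set
$$B=\{u:b(u)<\theta2^k\}\cup\{(l,i):a(l)<\theta2^k\}$$
is closed.

For uniformly random tuples, the binary digits of $a$ and of $b$ are independent and have means within $\zeta$ of $1/2$. Both scores are thus within total variation distance $k\zeta=\varepsilon$ of the uniform distribution. Hence $B$ is balanced.

By (4), every $(\alpha,\beta)$-solution $F$ has $\rho(F)\le\beta\rho(B)<\gamma(1-\varepsilon)N$. It is therefore closed and has $|F\cap U|>\varepsilon N$. By (5), it is a witness.

*No case.* We claim that any subsets of $U_0^j$ and $L_0^j$, both of density greater than $j\zeta$, contain a pair of tuples that is non-adjacent in every coordinate. For $j=1$ this is the assumption.

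For $j>1$, call a first coordinate *heavy* if its fibre has density greater than $(j-1)\zeta$. On each side, more than a $\zeta$-fraction of the first coordinates is heavy. Choose a non-adjacent heavy pair and apply the induction hypothesis to its two fibres. This proves the claim.

If $F$ were a witness, we could apply the claim with $j=k$ to $F\cap U$ and to the tuples $l$ that have a copy outside $F$. This would produce a member of $F$ with a parent in $L\setminus F$, a contradiction. $\square$

### Proof of Theorem 5

Put $R=\mathcal F\setminus F$, and number the features consistently with a topological order of $G$. For $B\subseteq\mathcal F$, let $H_B$ be the set of hidden nodes that reach $B$ by a directed path with hidden interior. A model on $G$ induces a *split model* on $G^F$, in which both copies of $h$ use the kernel of $h$.

*Claim. If $F$ violates no projected edge, then $\mathcal D^F_{t,s}$ is the law of the features in the split model at time $t$.*

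Indeed, $F\cup H_F\cup\{\tau\}$ is closed under parents in $G$. Its primed version is closed under parents in $G^F$ and has the same kernels. So $X_F$ has its $\mathcal D_t$-marginal in the split model.

The parents of $R\cup H_R$ lie in $F\cup R\cup H_R$. They do not include $\tau$, since no projected edge leads from $\tau$ to $R$. Given the first block, the double-primed version of $R\cup H_R$ is therefore generated exactly as under the intervention on $F$, at any time $s$. All remaining hidden copies have no observed descendants. This proves the claim.

**Part 1.** Suppose that the condition holds. Then $H_F\cap H_R=\emptyset$. After deleting hidden nodes without observed descendants, the split model and the original model coincide. The claim gives $\mathcal D^F_{t,s}=\mathcal D_t$.

Suppose that the condition fails, and fix finite state spaces, each containing states $0$ and $1$. Every difference $\mathcal D^F_{t,s}(x)-\mathcal D_t(x)$ is a polynomial in the entries of the probability tables. If $P_T$ has full support, drift reversal means that all these polynomials vanish. A nonzero polynomial vanishes only on a null set, so it suffices to find one model in which some difference is nonzero. In each of the following cases, all unmentioned nodes other than time are constant.

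* There is a projected edge $\tau\to g$ with $g\in R$. Copy the bit $\mathbf 1[T=1]$ along the path. Then $X_g=1$ under $\mathcal D_1$, but $X_g=0$ under $\mathcal D^F_{1,0}$.
* There is a projected edge $g\to f$ with $g\in R$ and $f\in F$. Let $X_g$ be a fair bit and copy it along the path.
* Features $f\in F$ and $g\in R$ are confounded. Choose the two paths with minimal total length, so that they share only their source. Let the source be a fair bit and copy it along both paths.

In the last two cases, $X_f=X_g$ under $\mathcal D_t$, whereas they are independent fair bits under $\mathcal D^F_{t,s}$.

**Part 2.** Let $F$ be drift-reversing in a faithful model, and define $\mathbb Q^F$ as in the proof of Lemma 1. Let $g\in R$. Under $\mathbb Q^F$, the law of $X_g$ given $(S,T,X_F)$ depends only on $(S,X_{F_{<g}})$, and $S$ is independent of $(T,X_F)$. Integrating out $S$ gives
$$X_g\perp\!\!\!\perp(T,X_F)\mid X_{F_{<g}}.$$
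As $F$ is drift-reversing, this also holds in the holistic distribution.

A violated projected edge $\tau\to g$ or $g\to f$ would come from a directed path with hidden interior whose endpoints lie outside $F_{<g}$. Such a path is not blocked by $F_{<g}$, contrary to faithfulness. So $F$ violates no projected edge.

By the claim, the holistic distribution is now a marginal of the split model. Each d-separation among $\mathcal F\cup\{\tau\}$ in $G^F$ therefore gives a conditional independence. By faithfulness, it is also a d-separation in $G$.

Conversely, assume both conditions. Every directed acyclic graph admits a faithful discrete model [24], so choose one on $G^F$. In $G^F$, the set $F$ violates no projected edge, and no feature in $F$ is confounded with one in $R$. By part 1, $F$ is drift-reversing in this model.

Merge each pair $(h',h'')$ into one hidden node with the product kernel. This gives a model on $G$ with the same laws $\mathcal D_t$ and $\mathcal D^F_{t,s}$. Each of its conditional independences among $\mathcal F\cup\{\tau\}$ is a d-separation in $G^F$, and hence in $G$. So the model is faithful, and $F$ is drift-reversing in it. $\square$
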